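\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PSD}{\mathrm{PSD}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\vol}{vol}

\title{\bf Log-concavity of the fractional moments that bound the ergodic capacity of multipath MIMO channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gurvits proved that $\E\det(HQH^*)$ is log-concave in the non-negative diagonal matrix $Q$ when $H$ has independent centered Gaussian entries. Hence a standard upper bound on the ergodic capacity of MIMO channels is concave. Moments of order $s<1$ give tighter bounds, but they are not polynomials, so the theory of H-Stable polynomials does not apply to them. We prove that $\E\det(HQH^*)^s$ is log-concave on the whole positive semidefinite cone for every $0<s\le1$. Here $H=\sum_l u_lv_l^*$, where the vectors $u_l,v_l$ are mutually independent and have finite moments of order $2s$. This covers independent rows and independent columns. The range of $s$ is exact: for each $s>1$, log-concavity fails in every instance of Gurvits's theorem whose polynomial has at least two terms. The proof rests on an Alexandrov--Fenchel inequality for $s$-th moments.
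\end{abstract}

\section{The theorem}

Let $A$ be a non-negative $M\times N$ matrix, $M\le N$, and write $A_S$ for the submatrix formed by the columns in $S$. Let $H_A$ have independent centered circular complex Gaussian entries with $\E|H_A(i,j)|^2=A(i,j)$. Then $\E|\det (H_A)_S|^2=\Per(A_S)$ for $|S|=M$, and the Cauchy--Binet formula gives
\[
F_A(\lambda):=\sum_{|S|=M}\Per(A_S)\prod_{j\in S}\lambda_j=\E\det\big(H_A\Diag(\lambda)H_A^*\big).
\]
Gurvits \cite{gur} proved that $\log F_A$ is concave on $\R_+^N$, as conjectured in \cite{gao}. (Throughout, $\log0=-\infty$.) We replace the first moment by a fractional one, the diagonal matrices by the cone $\PSD_N$ of Hermitian positive semidefinite matrices, and $H_A$ by any member of the following class.

\begin{definition}
A random $M\times N$ matrix $H$ is {\bf multipath} if
\[
H=\sum_{l=1}^L u_lv_l^*,
\]
where the $2L$ random vectors $u_1,\dots,u_L\in\C^M$ and $v_1,\dots,v_L\in\C^N$ are mutually independent.
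\end{definition}

The vectors need not be centered and may be constant. So every matrix with independent columns, and every matrix with independent rows, is multipath.

\begin{theorem}\label{main}
Let $0<s\le1$, and let $H$ be multipath with $\E|u_l|^{2s},\E|v_l|^{2s}<\infty$ for all $l$. Put
\[
\Phi_s(Q)=\Big(\E\big[\det(HQH^*)^s\big]\Big)^{\frac1{sM}},\qquad Q\in\PSD_N.
\]
\begin{enumerate}
\item The function $\Phi_s$ is finite and concave. In particular, $\log\E\det(HQH^*)^s$ is concave on $\PSD_N$.
\item Let $s<1$ and $\Phi_s(Q)=\Phi_s(Q')>0$. Then $\Phi_s(\frac{Q+Q'}2)=\Phi_s(Q)$ if and only if, almost surely, either $HQH^*=HQ'H^*$ or $H(Q+Q')H^*$ is singular.
\end{enumerate}
\end{theorem}

The log-concavity theorem of \cite{gur} is the case $s=1$, $H=H_A$, $Q$ diagonal. In that setting we determine all admissible positive exponents, for every $A$.

\begin{theorem}\label{sharp}
Let $F_A\ne0$ and $s>0$. The function $\log\E\det(H_A\Diag(\lambda)H_A^*)^s$ is concave on $\R_+^N$ if and only if $s\le1$ or $F_A$ is a monomial.
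\end{theorem}

The two ends of the range were understood before. For $s\le1/M$, concavity of $\Phi_s$ needs no independence, because $\det^{1/M}$ is concave and $L^p$ means with $p\le1$ are concave and increasing. The exponent $s=1$ belongs to the theory of stable polynomials \cite{cosw,gur,mss}. Our contribution is the interval $1/M<s<1$, where the statement is false for general random matrices (Example \ref{cycle}). Further related work is discussed in the Conclusion.

\section{Lorentzian tensors and Alexandrov--Fenchel forms}

{\it Facts \ref{sig}--\ref{contract} are known from the theory of Lorentzian, or strongly log-concave, polynomials \cite{alov,bh}. We need them only for strictly positive tensors, and in that case the proofs are short enough to include.}

\begin{definition}
A symmetric tensor $T:\{1,\dots,m\}^n\to(0,\infty)$ of order $n\ge2$ is {\bf Lorentzian} if each matrix $T(\cdot,\cdot,i_3,\dots,i_n)$ has exactly one positive eigenvalue, counted with multiplicity.
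\end{definition}

\begin{fact}\label{sig}
Let $B$ be a symmetric $m\times m$ matrix with positive entries. If $B$ is Lorentzian, then
\begin{equation}\label{rcs}
(a^TBv)^2\ge(a^TBa)(v^TBv)
\end{equation}
for all $a\in\R^m$ and $v\in\R_+^m$. Conversely, if (\ref{rcs}) holds for all $a,v\in\R^m_+$, then $B$ is Lorentzian.
\end{fact}

\begin{proof}
We have $v^TBv>0$ for non-zero $v\in\R_+^m$. So a failure of (\ref{rcs}) would make $B$ positive definite on the plane spanned by $a$ and $v$.

For the converse take $v=\one$, the all-ones vector. The difference of the two sides of (\ref{rcs}) is unchanged by $a\mapsto a+t\one$, so it is non-negative for all real $a$. Hence $B$ is negative semidefinite on the hyperplane $a^TB\one=0$, while $\one^TB\one>0$.
\end{proof}

\begin{fact}[{\cite[Theorem 1.7]{alov}, \cite[Proposition 3.25]{bh}}]\label{power}
If $T$ is Lorentzian and $0<s\le1$, then the entrywise power $T^s$ is Lorentzian.
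\end{fact}

\begin{proof}
It suffices to treat a matrix $B$. Let $b=B\one/\sqrt{\one^TB\one}$, a positive vector. By (\ref{rcs}), $bb^T-B\succeq0$. Thus $B_{ij}=b_ib_j(1-P_{ij})$ with $P\succeq0$. Since $B_{ii}>0$, we have $P_{ii}<1$, and so $|P_{ij}|<1$. The binomial series gives
\[
B_{ij}^s=b_i^sb_j^s\Big(1-\sum_{r\ge1}c_rP_{ij}^r\Big),\qquad c_r=(-1)^{r-1}\binom sr\ge0.
\]
By the Schur product theorem, this is a rank one matrix minus a positive semidefinite matrix. So it has at most one positive eigenvalue. It has at least one because its entries are positive.
\end{proof}

\begin{fact}\label{contract}
If $T$ is Lorentzian of order $n\ge3$ and $0\ne v\in\R_+^m$, then the tensor $\sum_iv_iT(\cdot,\dots,\cdot,i)$ of order $n-1$ is Lorentzian.
\end{fact}

\begin{proof}
We use the spectral argument of \cite{opp,svh}. Fixing $n-3$ indices reduces the claim to $n=3$, and by continuity we may assume that all $v_i>0$. Put $T_i=T(\cdot,\cdot,i)$ and $B=\sum_iv_iT_i$. By symmetry, $(Ba)_i=a^TT_iv$. Applying (\ref{rcs}) to each $T_i$ gives
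\[
\sum_i\frac{v_i}{(Bv)_i}(Ba)_i^2\ \ge\ \sum_iv_i\,a^TT_ia=a^TBa,\qquad a\in\R^m.
\]
Let $W=\Diag(v_i/(Bv)_i)$ and $C=W^{1/2}BW^{1/2}$. The inequality says that $C^2\succeq C$, so $C$ has no eigenvalue in $(0,1)$. Also, $C$ has positive entries and fixes the positive vector $W^{-1/2}v$. By the Perron--Frobenius theorem, $1$ is its largest eigenvalue and is simple. Hence $C$, and therefore $B$, has exactly one positive eigenvalue.
\end{proof}

Below, $K$ is a convex cone containing $0$, and $x[i]$ stands for $i$ copies of $x$.

\begin{definition}
A {\bf form} of degree $n$ on $K$ is a symmetric map $D:K^n\to[0,\infty)$ that is additive and positively homogeneous in each argument. A form of degree $n\ge2$ is an {\bf AF-form} if $D(e[n])>0$ for some $e\in K$, and
\begin{equation}\label{af}
D(x,y,z_3,\dots,z_n)^2\ge D(x,x,z_3,\dots,z_n)\,D(y,y,z_3,\dots,z_n)
\end{equation}
for all arguments in $K$.
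\end{definition}

\begin{example}\label{md}
The mixed discriminant $D_n$ is the symmetric multilinear function of $n$ Hermitian $n\times n$ matrices with $D_n(X[n])=\det X$. It satisfies
\[
D_n(w_1w_1^*,\dots,w_nw_n^*)=|\det(w_1,\dots,w_n)|^2/n!.
\]
Hence on $\PSD_n$ it is non-negative and monotone, and it vanishes when a rank one argument is repeated.

Inequality (\ref{af}) for $D_n$ is Alexandrov's inequality. It can also be read off from \cite[Section 2]{gur}. For $X_i\succ0$, the polynomial $\det(\sum t_iX_i)$ is H-Stable, meaning that it has no zeros with all $\mathrm{Re}\,t_i>0$. Its coefficient of $t_3\cdots t_n$ is then an H-Stable quadratic in $t_1,t_2$, so its discriminant is non-negative. This is (\ref{af}), and the semidefinite case follows by continuity.

Restricting to diagonal matrices shows that the permanent, as a function of the columns, is an AF-form on $\R_+^n$. The mixed volume of non-empty compact convex subsets of $\R^n$ is an AF-form by the Alexandrov--Fenchel inequality \cite[Section 7.3]{sch}.
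\end{example}

The next two propositions drive the proof. The first shows that (\ref{af}) survives taking $s$-th moments over independent arguments, although additivity is lost.

\begin{proposition}\label{avg}
Let $D$ be an AF-form of degree $d+k$ on $K$, with $d\ge1$, and let $0<s\le1$. Let $Y_1,\dots,Y_k$ be independent random elements of $K$, each taking finitely many values. Put
\[
\Psi(x_1,\dots,x_d)=\E\,D(x_1,\dots,x_d,Y_1,\dots,Y_k)^s.
\]
If $d\ge2$, then $\Psi$ satisfies (\ref{af}). For every $d\ge1$,
\begin{equation}\label{mink}
\Psi(x[i],y[d-i])^d\ge\Psi(x[d])^i\,\Psi(y[d])^{d-i},\qquad x,y\in K,\quad 0<i<d.
\end{equation}
\end{proposition}

\begin{proof}
Assume $d\ge2$, since otherwise there is nothing to prove. Let $w_1,\dots,w_m\in K$ be any list that contains all values of all the $Y_j$. For $\epsilon>0$ put
\[
T(i_1,\dots,i_{d+k})=D(w_{i_1}+\epsilon e,\dots,w_{i_{d+k}}+\epsilon e)>0.
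\]
Apply (\ref{af}) to non-negative combinations of the elements $w_i+\epsilon e$. By Fact \ref{sig}, $T$ is Lorentzian. By Fact \ref{power}, so is $T^s$.

Now contract $T^s$ with the $k$ probability vectors that give the laws of $Y_1,\dots,Y_k$. By Fact \ref{contract}, the result is a Lorentzian tensor $T_\epsilon$ of order $d$. By independence,
\[
T_\epsilon(i_1,\dots,i_d)\to\Psi(w_{i_1},\dots,w_{i_d})\quad\text{as }\epsilon\to0.
\]
Inequality (\ref{rcs}) for coordinate vectors gives (\ref{af}) for the entries of $T_\epsilon$. In particular, for any indices $p,q$ the positive sequence $a_i=T_\epsilon(p[i],q[d-i])$ is log-concave, so $a_i^d\ge a_d^ia_0^{d-i}$. Let $\epsilon\to0$. Since the list may contain any prescribed elements of $K$, both claims follow.
\end{proof}

The second proposition compensates for the loss of additivity. It uses $s\le1$ again.

\begin{proposition}\label{conc}
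Let $D$ be a random form of degree $d$ on $K$, and let $0<s\le1$. Suppose that $\Psi=\E D^s$ is finite and satisfies (\ref{mink}). Then $\Phi(x)=\Psi(x[d])^{1/(sd)}$ is concave on $K$.

If moreover $s<1$ and $\Phi(x)=\Phi(y)=\Phi(\frac{x+y}2)>0$, then almost surely the numbers $D(x[i],y[d-i])$, $0\le i\le d$, are all equal.
\end{proposition}

\begin{proof}
The function $\Phi$ is homogeneous of degree one. Suppose first that $\Phi(x)=\Phi(y)=1$. Let $0<t<1$ and $b_i=\binom di t^i(1-t)^{d-i}$. These weights are positive and sum to $1$. The concavity of $r\mapsto r^s$ and (\ref{mink}) give
\begin{equation}\label{jen}
\Phi(tx+(1-t)y)^{sd}=\E\Big(\sum_ib_iD(x[i],y[d-i])\Big)^s\ge\sum_ib_i\Psi(x[i],y[d-i])\ge1.
\end{equation}
For general $x,y$ with $\Phi(x),\Phi(y)>0$, apply this to $x/\Phi(x)$ and $y/\Phi(y)$ with $t=\Phi(x)/(\Phi(x)+\Phi(y))$. We get $\Phi(x+y)\ge\Phi(x)+\Phi(y)$. The same holds if $\Phi(x)$ or $\Phi(y)$ vanishes, because $D\ge0$ implies $\Phi(x+y)\ge\max(\Phi(x),\Phi(y))$. So $\Phi$ is concave.

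Under the additional hypothesis, after scaling, (\ref{jen}) holds with equality at $t=1/2$. The last claim then follows from the strict concavity of $r\mapsto r^s$.
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{main}]
Consider the random form $D_M(HQ_1H^*,\dots,HQ_MH^*)$ on $\PSD_N$, and put
\[
\Psi_H(Q_1,\dots,Q_M)=\E\,D_M(HQ_1H^*,\dots,HQ_MH^*)^s.
\]
We will show that $\Psi_H$ satisfies (\ref{mink}). The same $H$ occurs in all $M$ arguments, so Proposition \ref{avg} does not apply directly. We pass to a larger space in which the randomness occupies separate, independent arguments.

\medskip\noindent{\it Step 1: rank one arguments.}
Let $n=M+k$, and let $e_1,\dots,e_n$ be the standard basis of $\C^n$. Suppose that the matrix $G$ with columns $e_1,\dots,e_M,w_1,\dots,w_k$ has $|\det G|=1$. Let $\pi$ consist of the first $M$ rows of $G^{-1}$. Thus $\pi:\C^n\to\C^M$ is the linear map that fixes $e_1,\dots,e_M$ and sends every $w_j$ to zero. Then
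\begin{equation}\label{quot}
D_n(Z_1,\dots,Z_M,w_1w_1^*,\dots,w_kw_k^*)=\frac{M!}{n!}\,D_M(\pi Z_1\pi^*,\dots,\pi Z_M\pi^*).
\end{equation}
Indeed,
\[
\det\Big(Z+\sum_jt_jw_jw_j^*\Big)=\det\Big(G^{-1}Z(G^{-1})^*+\Diag(0,\dots,0,t_1,\dots,t_k)\Big).
\]
Comparing the coefficients of $t_1\cdots t_k$ gives (\ref{quot}) when all $Z_i=Z$. Polarization gives the general case.

\medskip\noindent{\it Step 2: finitely many values.}
Suppose that all $u_l,v_l$ take finitely many values. Let $v_l$ take the values $v_{l,a}$ with probabilities $\mu_{l,a}>0$, $1\le a\le r_l$. Put $k=\sum_lr_l$ and $n=M+k$. Regard $\C^M$ as the span of the first $M$ basis vectors of $\C^n$, and name the remaining basis vectors $f_{l,a}$. Define the deterministic $n\times N$ matrix
\[
B=\sum_{l,a}f_{l,a}v_{l,a}^*.
\]
Let $J_{l,b}$, for $1\le l\le L$ and $1\le b\le r_l-1$, be random indices, independent of each other and of the $u_l$. Give them the {\it reciprocal} laws
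\[
\Pr(J_{l,b}=a)=c_l/\mu_{l,a},\qquad 1\le a\le r_l,
\]
where $c_l$ is the normalizing constant. Let $w_1,\dots,w_k$ be the following independent random vectors:
\[
-u_l+\sum_af_{l,a}\quad(1\le l\le L),\qquad\qquad f_{l,J_{l,b}}\quad(1\le l\le L,\ 1\le b\le r_l-1).
\]
We compute the $s$-th moment of
\[
X=D_n(BQ_1B^*,\dots,BQ_MB^*,w_1w_1^*,\dots,w_kw_k^*).
\]
If $J_{l,b}=J_{l,b'}$ for some $l$ and $b\ne b'$, then a rank one argument is repeated and $X=0$. Otherwise, for each $l$ the indices $J_{l,b}$ miss exactly one value $a_l$. For a prescribed tuple $(a_1,\dots,a_L)$ this event has probability
\[
\prod_l\Big((r_l-1)!\prod_{a\ne a_l}\frac{c_l}{\mu_{l,a}}\Big)=c\prod_l\mu_{l,a_l},
\]
where $c>0$ does not depend on the tuple.

On this event, subtracting multiples of the other columns of $G$ turns $-u_l+\sum_af_{l,a}$ into $f_{l,a_l}$. Hence $|\det G|=1$. The map $\pi$ sends $f_{l,a}$ to $0$ for $a\ne a_l$, and so it sends $f_{l,a_l}$ to $u_l$. Therefore
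\[
\pi B=\sum_lu_lv_{l,a_l}^*.
\]
This is the value of $H$ when $v_l=v_{l,a_l}$ for all $l$. That event has probability $\prod_l\mu_{l,a_l}$ and is independent of the $u_l$. Applying (\ref{quot}) and summing over the tuples, we obtain
\[
\E X^s=c\,(M!/n!)^s\,\Psi_H(Q_1,\dots,Q_M).
\]
Proposition \ref{avg}, with $D=D_n$ and $Y_j=w_jw_j^*$, now shows that $\Psi_H$ satisfies (\ref{mink}).

\medskip\noindent{\it Step 3: general laws.}
Approximate each of the $2L$ vectors pointwise by finitely valued functions of that vector, without increasing its norm. For instance, round the real coordinates towards zero on finer and larger finite grids. The approximations remain independent.

By monotonicity,
\[
D_M(HQ_1H^*,\dots,HQ_MH^*)\le\det(HH^*)\prod_i\|Q_i\|.
\]
Expanding the exterior power $\wedge^MH$ and using Hadamard's inequality gives
\[
\det(HH^*)^{1/2}\le\sum_{|I|=M}\prod_{l\in I}|u_l||v_l|\le\prod_{l=1}^L(1+|u_l||v_l|).
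\]
The $2s$-th power of the right side is integrable, by independence, and the same bound holds for all the approximations. So $\Psi_H$ is finite, and (\ref{mink}) passes to the limit by dominated convergence. Proposition \ref{conc} gives Part 1.

\medskip\noindent{\it Step 4: equality.}
Put $Z=HQH^*$ and $Z'=HQ'H^*$. If equality holds in Part 2, then Proposition \ref{conc} shows that, almost surely, $\det(tZ+(1-t)Z')$ is constant in $t$. If the constant is zero, then $Z+Z'$ is singular. Otherwise $Z'\succ0$, and the eigenvalues $\nu_i$ of $Z'^{-1/2}ZZ'^{-1/2}$ satisfy $\prod_i(1+t(\nu_i-1))\equiv1$. Thus all $\nu_i=1$ and $Z=Z'$. Conversely, each of the two alternatives implies $\det\frac{Z+Z'}2=\det Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Write $\Delta_S=\det(H_A)_S$. If $\Per(A_S)=0$, then $\Delta_S=0$ almost surely. Otherwise $\Delta_S$ is a non-zero polynomial in independent standard Gaussians, so $\Delta_S\ne0$ almost surely.

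If $F_A$ is a monomial, the $s$-th moment is a constant multiple of $F_A^s$, which is log-concave. The case $s\le1$ follows from Theorem \ref{main}.

Now let $s>1$, and suppose that $F_A$ has at least two terms. The sets $S$ with $\Per(A_S)>0$ are almost surely the column bases of $H_A$. By basis exchange, two of them have the form $I\cup\{i\}$ and $I\cup\{j\}$ with $i\ne j$. Put
\[
\xi=|\Delta_{I\cup\{i\}}|^2,\qquad\eta=|\Delta_{I\cup\{j\}}|^2.
\]
Set $\lambda_i=\epsilon x$, $\lambda_j=\epsilon y$, $\lambda_r=1$ for $r\in I$, and all other coordinates to zero. By Cauchy--Binet,
\[
\epsilon^{-1}\det(H_A\Diag(\lambda)H_A^*)=x\xi+y\eta+\epsilon xy\zeta,
\]
where $\zeta\ge0$ has moments of all orders. If the $s$-th moment were log-concave, then letting $\epsilon\to0$ would show that $\psi(x,y)=\|x\xi+y\eta\|_{L^s}$ is log-concave on $\R_+^2$.

We have $\psi=1$ at $(1/\|\xi\|_{L^s},0)$ and at $(0,1/\|\eta\|_{L^s})$, so $\psi\ge1$ at their midpoint. Since $L^s$ is strictly convex, $\xi/\eta$ must be almost surely constant. But given all columns other than the $i$-th, $\eta$ is a positive constant, while $\xi$ is exponentially distributed with positive mean. This is a contradiction.
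\end{proof}

The next example shows that two natural weakenings of the independence assumption lose the whole interval $1/M<s\le1$.

\begin{example}\label{cycle}
Let $M\ge2$, $N=2M$ and $H=Z_1+\dots+Z_M$. The $Z_l$ are independent matrix units. The single non-zero entry of $Z_l$ is in position $(l,l)$ or $(l+1,M+l)$, each with probability $1/2$, where rows are numbered modulo $M$. All rows of $H$ are non-zero only when all the $Z_l$ make the same choice. For $Q=xI_M\oplus yI_M$ we therefore get
\[
\E\det(HQH^*)^s=2^{-M}(x^{sM}+y^{sM}),
\]
which is not log-concave for any $s>1/M$. Here $H$ is a sum of independent rank one matrices, and its columns form independent pairs $\{l,M+l\}$. So neither property can replace the multipath assumption.
\end{example}

\section{Consequences}

The ergodic capacity is the maximum of $U_0(Q)=\E\log\det(I+HQH^*)$ over the covariances $Q$ allowed by the power constraint. Put
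\[
U_s(Q)=\frac1s\log\E\det(I+HQH^*)^s,\qquad \kappa(s)=\gamma+\frac1s\log\Gamma(1+s),
\]
where $\gamma$ is Euler's constant. The bound of \cite{gao} is $U_1$, and Jensen's inequality gives $U_0\le U_s\le U_1$ for $0<s\le1$.

\begin{corollary}\label{cap}
Under the assumptions of Theorem \ref{main}, $U_s$ is concave on $\PSD_N$. For $s<1$ it is strictly concave on a segment $[Q,Q']$ unless $HQH^*=HQ'H^*$ almost surely.
\end{corollary}

\begin{proof}
The matrix $[\,I\ H\,]$ is multipath, and for this matrix $U_s(Q)=M\log\Phi_s(I\oplus Q)$. This gives concavity. If $U_s$ is affine on a subsegment, then the concave function $\Phi_s(I\oplus\cdot)=e^{U_s/M}$ is constant there. Part 2 of Theorem \ref{main} applies, and the singular alternative cannot occur.
\end{proof}

For Gaussian channels with independent rows, these concave bounds approach $U_0$ uniformly in the signal-to-noise ratio. The row-by-row method below follows Barvinok \cite{bar}, whose estimate corresponds to $s=1$.

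\begin{proposition}
Let the rows of $H$ be independent, each a constant vector plus a circular complex Gaussian vector of arbitrary covariance. Then for $0<s\le1$ and all $Q\in\PSD_N$,
\[
0\le U_s(Q)-U_0(Q)\le M\kappa(s)\le\frac{\pi^2}{12}\,sM.
\]
In particular, a maximizer of $U_s$ under the power constraint achieves the capacity to within $\pi^2sM/12$ nats.
\end{proposition}

\begin{proof}
The last inequality holds because $\log\Gamma(1+s)$ has derivative $-\gamma$ at $0$ and second derivative in $(0,\pi^2/6]$. This also gives $\kappa\ge0$.

Let $g$ be a standard complex Gaussian, and let $z=m+\sigma g$ be not identically zero. We claim that
\begin{equation}\label{scalar}
\log\E|z|^{2s}-s\,\E\log|z|^2\le s\kappa(s).
\end{equation}
This is clear for $\sigma=0$. Otherwise we may take $z=\sqrt t+g$ with $t\ge0$. The moment formula for the Rice distribution is
\[
y(t):=\E|z|^{2s}=\Gamma(1+s)\,{}_1F_1(-s;1;-t),
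\]
so $ty''+(1+t)y'=sy$ by Kummer's equation. The function $w=ty'/y$ satisfies $w(0)=0$ and $w'=s-w-w^2/t\le s-w$. Hence $y'/y\le s(1-e^{-t})/t$. Averaging over the phase of $g$ gives $\E\log|z|^2=\E\log\max(t,|g|^2)$, whose derivative is $(1-e^{-t})/t$. So the left side of (\ref{scalar}) is non-increasing in $t$. At $t=0$ it equals $s\kappa(s)$, which proves the claim.

Now let $R=[\,I\ \ HQ^{1/2}\,]$ and $f=\log\det(RR^*)$. Let $G$ be an independent standard complex Gaussian $(M+N)\times M$ matrix, and put $\phi=\log|\det(RG)|^2$. Given $H$, the matrix $RG$ is distributed as $(RR^*)^{1/2}$ times a standard Gaussian square matrix. So $\phi$ is integrable, and $f-\E[\phi\mid H]$ is a constant.

Reveal the rows $h_1,\dots,h_M$ of $H$ in order. The $i$-th martingale difference $\delta_i$ of $f$ is the average of $\phi-\E_{h_i}\phi$ over $G,h_{i+1},\dots,h_M$. Since $\det(RG)$ is a complex affine function of $h_i$, Jensen's inequality and (\ref{scalar}) give $\E_{h_i}e^{s\delta_i}\le e^{s\kappa(s)}$. Hence $\E e^{s(f-\E f)}\le e^{sM\kappa(s)}$.
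\end{proof}

The other two AF-forms of Example \ref{md} give two more results.

\begin{corollary}\label{other}
Let $0<s\le1$.
\begin{enumerate}
\item Let $A$ be a random non-negative $M\times N$ matrix with independent columns $a_j$ satisfying $\E|a_j|^s<\infty$. Then $(\E F_A(\lambda)^s)^{1/(sM)}$ is concave on $\R_+^N$.
\item Let $1\le d<n$, and let $P_E$ be the orthogonal projection onto a uniformly random $d$-dimensional subspace $E\subset\R^n$. Then $(\E\vol_d(P_EC)^s)^{1/(sd)}$ is a concave function of the convex body $C$ under Minkowski addition.
\end{enumerate}
\end{corollary}

\begin{proof}
For Part 1 take $Y_j=(a_j,e_j)\in\R_+^{M+N}$. Expanding the permanent along its first $M$ rows gives
\[
\Per\big((0,\lambda)[M],Y_1,\dots,Y_N\big)=M!\,F_A(\lambda).
\]
For Part 2 take the segments $Y_j=[0,\theta_j]$, where $\theta_1,\dots,\theta_{n-d}$ are independent uniform unit vectors. Let $E$ be the orthogonal complement of their span. The projection formula for mixed volumes \cite[Section 5.3]{sch} gives
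\[
V(C[d],Y_1,\dots,Y_{n-d})=\frac{d!}{n!}\,|\theta_1\wedge\dots\wedge\theta_{n-d}|\,\vol_d(P_EC).
\]
By rotation invariance, $E$ is uniform and independent of $|\theta_1\wedge\dots\wedge\theta_{n-d}|$.

In both cases, approximate the $a_j$ or $\theta_j$ by finitely valued vectors as in Step 3. The forms are continuous. With the deterministic arguments fixed, the first is at most a constant times $\prod_j(1+|a_j|)$, and the second is bounded. So inequality (\ref{mink}) from Proposition \ref{avg} passes to the limit, and Proposition \ref{conc} applies.
\end{proof}

\section{Conclusion}

The proof in \cite{gur} shows that $F_A$ is H-Stable or zero, a property that also appears in the work of Choe, Oxley, Sokal and Wagner \cite[Section 10]{cosw}. The mixed characteristic polynomials of Marcus, Spielman and Srivastava \cite{mss} extend stability to expected determinants of sums of independent positive semidefinite rank one matrices. These arguments rely on the determinant being affine in each rank one term, which fails for $\det^s$ with $s<1$.

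The closest earlier results with a fractional exponent are those of Anari, Liu, Oveis Gharan and Vinzant \cite{alov} and of Br\"and\'en and Huh \cite{bh}, and our proof depends on them through Fact \ref{power}. They give the log-concavity of the polynomial $\sum_S|\det H_S|^{2s}\prod_{j\in S}\lambda_j$, in which the power acts on each coefficient. The capacity bound instead takes the power of the whole Cauchy--Binet sum and then an expectation. Propositions \ref{avg} and \ref{conc}, together with the construction in Step 2, supply this passage.

For the first absolute moment of the determinant of a real square matrix with independent columns, Alexandrov--Fenchel and Brunn--Minkowski inequalities were obtained from zonoids by Breiding, B\"urgisser, Lerario and Mathis \cite[Corollary 5.7]{bblm}. That setting corresponds to $s=1/2$. Part 2 of Corollary \ref{other} is classical for $s=1$, and is noted for $s\le1/d$ by Milman and Yehudayoff \cite[Section 7.3]{my}.

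Our results concern concavity. For $s<1$ we claim no zero-free region and no closed formula for $U_s$. Whether $U_s$ can be approximated efficiently for fixed $s\in(0,1)$ is a question we leave open.

\begin{thebibliography}{99}
\bibitem{alov} N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid, arXiv:1811.01816.
\bibitem{bar} A. Barvinok, Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor, {\it Random Structures Algorithms} 14 (1999), 29--61.
\bibitem{bh} P. Br\"and\'en and J. Huh, Lorentzian polynomials, {\it Ann. of Math.} 192 (2020), 821--891.
\bibitem{bblm} P. Breiding, P. B\"urgisser, A. Lerario and L. Mathis, The zonoid algebra, generalized mixed volumes, and random determinants, arXiv:2109.14996.
\bibitem{cosw} Y.-B. Choe, J. G. Oxley, A. D. Sokal and D. G. Wagner, Homogeneous multivariate polynomials with the half-plane property, {\it Adv. in Appl. Math.} 32 (2004), 88--187.
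\bibitem{gao} X. Gao, B. Jiang, X. Li, A. B. Gershman and M. R. McKay, Statistical eigenmode transmission over jointly-correlated MIMO channels, arXiv:0903.1952.
\bibitem{gur} L. Gurvits, A proof of the log-concavity conjecture related to the computation of the ergodic capacity of MIMO channels, arXiv preprint, November 2009.
\bibitem{mss} A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem, {\it Ann. of Math.} 182 (2015), 327--350.
\bibitem{my} E. Milman and A. Yehudayoff, Sharp isoperimetric inequalities for affine quermassintegrals, arXiv:2005.04769.
\bibitem{opp} I. Oppenheim, Local spectral expansion approach to high dimensional expanders, Part I: Descent of spectral gaps, {\it Discrete Comput. Geom.} 59 (2018), 293--330.
\bibitem{sch} R. Schneider, {\it Convex Bodies: The Brunn--Minkowski Theory}, second edition, Cambridge University Press, 2014.
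\bibitem{svh} Y. Shenfeld and R. van Handel, Mixed volumes and the Bochner method, {\it Proc. Amer. Math. Soc.} 147 (2019), 5385--5402.
\end{thebibliography}

\end{document}
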